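\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\UU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{Constrained mean-variance investment-reinsurance with unbounded coefficients and heavy-tailed claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study mean-variance investment and proportional reinsurance in the Cram\'er-Lundberg model, with a convex cone constraint and a deterministic interest rate. The claim size $Y$ has a finite second moment. The stock coefficients are random and may be unbounded, provided that the integrated squared Sharpe ratio $K_T$ is almost surely finite. If $\E e^{(3+2\sqrt2)K_T}<\infty$, the stochastic Riccati equations (SREs) have a greatest bounded positive solution. It gives the efficient frontier and an efficient strategy in the closure of the square-integrable strategies. The constant $3+2\sqrt2$ cannot be lowered. Our main result is that uniqueness depends on the tails of $Y$ and $K_T$ jointly. If $\E[Y^2\log^\beta(1+Y)]<\infty$ and $\E\exp(ce^{K_T/\beta})<\infty$ for some $0<\beta<2$ and $c>0$, then exactly one bounded positive solution has a reciprocal whose supremum lies in some $L^p$, $p>1$. The exponent $1/\beta$ is optimal for every such $\beta$. Boundedness of $K_T$ gives this uniqueness for all claim laws of finite variance, whereas no condition $\E\Psi(K_T)<\infty$ with a finite increasing $\Psi$ does.

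\smallskip
\textbf{Keywords:} Mean-variance investment-reinsurance; unbounded coefficients; heavy-tailed claims; stochastic Riccati equations with jumps; uniqueness

\smallskip
\textbf{Mathematics Subject Classification (2020)} 93E20; 60H30; 91G05; 91G10

\section{Introduction}

An insurer can control the mean and the variance of her terminal wealth by trading stocks and by ceding part of each claim. For deterministic coefficients and no short selling, this problem is solved by Bai and Zhang \cite{BZ} and Bi and Guo \cite{BG}. Shi and Xu \cite{SX} allow random coefficients and a general convex cone. They prove that a partially coupled pair of stochastic Riccati equations (SREs) with jumps has a unique uniformly positive solution, and they derive the efficient strategy and frontier from it. They assume bounded claims, bounded excess returns, and a bounded, uniformly elliptic volatility. Their third concluding question asks how to solve the problem for unbounded coefficients, and whether the SREs are then uniquely solvable. This paper addresses that question and also removes the bound on the claims.

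With bounded data, cone-constrained SREs are treated by Hu and Zhou \cite{HZ} and, for general jumps, by Hu, Shi and Xu \cite{HSX}. With unbounded data, Shen \cite{Shen} solves the unconstrained problem in a complete Brownian market under an exponential moment condition. Abi Jaber, Miller and Pham \cite{AMP} give a verification theorem for incomplete markets which assumes exponential moments of the solution itself. Dro and Gnabeyeu \cite{DG} obtain explicit solutions in affine Volterra models with jumps. The uniqueness theorem of Briand and Hu \cite{BH} for unbounded quadratic backward stochastic differential equations (BSDEs) needs a convex or concave generator. The logarithms of our SREs have neither property in general.

The closest general theory is that of Czichowsky and Schweizer \cite{CS}. In a semimartingale market with cone constraints, they identify the coefficients of the value function as the maximal solution of a BSDE system. They prove existence of optimal strategies when prices are $\mathcal E$-local martingales for a regular, square-integrable $\mathcal E$. Without constraints, \v Cern\'y and Czichowsky \cite{CC} show that the law of one price is the minimal hypothesis. In this theory a given solution is identified with the value by checking maximality or admissibility, and \cite{CK2} shows that such checks are delicate. We look for conditions on the data under which the equations themselves determine the solution.

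Let $Y$ be the claim size and $K_T$ the integrated squared Sharpe ratio available within the cone. Assume that the interest rate is deterministic, $\E Y^2<\infty$ and $K_T<\infty$ a.s. Our results concern bounded positive solutions.
\begin{enumerate}
\item The SRE that determines the frontier is solvable if and only if there is a square-integrable deflator for the constrained wealth processes. The whole system is solvable if $\E e^{(3+2\sqrt2)K_T}<\infty$, and this constant is optimal (Theorems \ref{Th:ex} and \ref{Th:noex}). The greatest solution solves the mean-variance problem in the closure of the square-integrable strategies (Theorem \ref{Th:mv}).
\item Among solutions $(P_1,P_2)$ with $\sup_{t,i}1/P_{i,t}\in L^p$ for some $p>1$, there is exactly one if
\begin{equation}\label{U}
\liminf_{k\to\infty}\ \|e^{K_T}\|_{L^k}\,\delta(k)=0,\qquad
\delta(k):=\E\Big[(1+Y^2)\Big(1\wedge\frac{\log(k+Y)}k\Big)^2\Big].
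\end{equation}
This holds if $K_T$ is bounded. It also holds if $\E[Y^2\log^\beta(1+Y)]$ and $\E\exp(ce^{K_T/\beta})$ are finite for some $0<\beta<2$ and $c>0$ (Theorem \ref{Th:un}).
\item The exponent $1/\beta$ cannot be lowered. If only $\E Y^2<\infty$ is known, no condition $\E\Psi(K_T)<\infty$ with a finite increasing $\Psi$ gives uniqueness. The counterexamples have one stock, no short selling, and coefficients that depend only on past claims (Theorem \ref{Th:noun}).
\end{enumerate}
The first item is close in spirit to \cite{CS,CC}. The second and third are the main contribution. The case of bounded $K_T$ already contains the solvability and efficiency theorems of \cite{SX}.

We use several known ideas. The truncation scheme is that of \cite{SX}, and the passage to the limit follows Kobylanski \cite{Ko}. We run the scheme under a size-biased claim law, which is what allows unbounded claims. The extended class of strategies is modelled on \cite{CK,CS}. The H\"older argument and the linear barrier behind the constant $3+2\sqrt2$ are classical for exponential martingales; see \cite{Ka,FMW}. The uniqueness proof uses a sparse family of stopping times, a device from harmonic analysis (see \cite{La}). Its main difficulty is that one large claim can carry the wealth across arbitrarily many stopping levels. The function $\delta$ measures this effect.

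Section \ref{fm} describes the model. Section \ref{re} treats the SREs and the relaxed problem, and Section \ref{mv} the mean-variance problem. Section \ref{sh} contains the counterexamples and Section \ref{cr} concludes. A limit argument is deferred to Appendix \ref{app}.

\section{Problem formulation}\label{fm}

Fix $T>0$. Let $W$ be an $n$-dimensional Brownian motion and $\gamma$ an independent Poisson random measure on $[0,T]\times\R_+$ with compensator $\lambda\nu(dy)dt$, where $\lambda>0$. The filtration $(\F_t)$ is their augmented natural filtration. We write $\tilde\gamma$ for the compensated measure, $(T_l,Y_l)$ for the claim times and sizes, and $N_t$ for the number of claims up to $t$. The law $\nu$ of the claim size $Y$ satisfies
\[
b_Y:=\E Y>0,\qquad \sigma_Y^2:=\E Y^2<\infty .
\]
By compensation, a predictable property of $(t,\omega,y)$ holds $dt\otimes d\PP\otimes d\nu$-a.e.\ if and only if it holds a.s.\ at all the points $(T_l,Y_l)$. We use this without further comment. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$ and $\mathcal E$ for the stochastic exponential. The letter $c$ denotes a positive constant that may change from line to line.

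The interest rate $r$ is deterministic and bounded. There are $m\le n$ stocks. Their excess return $\mu\in\R^m$ and volatility $\sigma\in\R^{m\times n}$ are predictable, with $\sigma\sigma^\top>0$ and $\int_0^T(|\mu|+|\sigma|^2)dt<\infty$ a.s. Portfolios take values in a closed convex cone $\Pi\subset\R^m$. Put
\[
\kappa_t=\sup\{|v^\top\mu_t|: v\in\Pi,\ |\sigma_t^\top v|\le1\},\qquad K_t=\int_0^t\kappa_s^2\,ds .
\]
We assume throughout that $K_T<\infty$ a.s.

Let $\eta_r\ge\eta>0$ be the safety loadings of the reinsurer and the insurer, and set
\[
a=\lambda b_Y(\eta-\eta_r),\qquad b=\lambda b_Y\eta_r,\qquad \bar b=b+\lambda b_Y,\qquad c_0=\frac{b^2}{\lambda\sigma_Y^2}.
\]
A \emph{strategy} is a predictable pair $(\pi,q)$ with values in $\Pi\times\R_+$ and $\int_0^T(|\sigma^\top\pi|^2+q)dt<\infty$ a.s. Here $\pi$ is the portfolio and $q$ the retention level. The wealth satisfies
\begin{equation}\label{wealth}
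dX=(rX_-+\pi^\top\mu+bq+a)dt+\pi^\top\sigma dW-q\int y\,\tilde\gamma(dt,dy),\qquad X_0=x .
\end{equation}
Let $\UU$ be the convex cone of strategies with
\[
\E\Big[\sup_tX_t^2+\int_0^T(|\sigma^\top\pi|^2+q^2)dt\Big]<\infty .
\]
Under the assumptions of \cite{SX}, this is their admissible class. A strategy belongs to $\overline\UU$ if there are strategies in $\UU$ whose wealth processes, started from the same $x$, satisfy $\sup_t|X^k_t-X_t|\to0$ in probability and $X^k_T\to X_T$ in $L^2$.

Put $R_t=e^{\int_t^Tr_sds}$ and $x_*=xR_0+a\int_0^TR_tdt$. For $z\ge x_*$, the mean-variance problem is
\begin{equation}\label{optm}
\text{minimize }\mathrm{Var}(X_T)\quad\text{subject to}\quad \E X_T=z,\quad(\pi,q)\in\overline\UU .
\end{equation}

For $\zeta\in\R$ let $h^\zeta_t=R_t^{-1}(\zeta-a\int_t^TR_sds)$. The process $R(X-h^\zeta)$ satisfies \eqref{wealth} with $r=a=0$ and strategy $(R\pi,Rq)$. It starts at $x_*-\zeta$ and ends at $X_T-\zeta$. We therefore \emph{take $r=a=0$ everywhere except in Section \ref{mv}}.

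We need two estimates on wealth processes. Put $\iota_1=1$, $\iota_2=-1$ and $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\mu$. Let $\theta_i$ be the projection of $-\iota_i\theta$ onto the cone $\sigma^\top\Pi$. Then $|\theta_i|\le\kappa$. Define the positive local martingales
\[
D^i_t=\mathcal E\Big(\iota_i\int\theta_i^\top dW\Big)_t\,(1+\eta_r)^{N_t}e^{-\lambda\eta_rt},
\qquad\text{and write } D^i_{s,t}=D^i_t/D^i_s .
\]

\begin{lemma}\label{L:D}
For every strategy, $\iota_iD^iX$ is a local submartingale. For stopping times $\tau\le\tau'\le T$, numbers $p,\rho>1$ and $\rho'=\rho/(\rho-1)$,
\begin{align}
\E\big[(D^i_{\tau,\tau'})^2e^{K_\tau-K_{\tau'}}\mid\F_\tau\big]&\le c,\label{D1}\\
\E\big[(D^i_{\tau,\tau'})^p\mid\F_\tau\big]&\le c_{p,\rho}\,\E\big[e^{\frac12p(p\rho-1)\rho'K_T}\mid\F_\tau\big]^{1/\rho'}.\label{D2}
\end{align}
\end{lemma}
\pf
In the drift of $\iota_iD^iX$ the terms in $q$ cancel, because $b=\lambda\eta_rb_Y$. What remains is $D^i_-\pi^\top\sigma(\iota_i\theta+\theta_i)$, which is nonnegative by the projection property. For $s>1$, the process $(D^i)^s$ is a positive local martingale multiplied by $\exp(\frac12s(s-1)\int_0^t|\theta_i|^2+c_st)$, where $c_s$ is a constant. The choice $s=2$ gives \eqref{D1}. The choice $s=p\rho$ and H\"older's inequality give \eqref{D2}.
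\eof

\begin{lemma}\label{L:en}
Consider a strategy with $\int_0^Tq^2dt<\infty$ a.s., and a stopping time $\tau\le T$ with $\E\sup_{t\le\tau}e^{K_t}X_t^2<\infty$. Then
\[
\E\Big[\sup_{t\le\tau}X_t^2+\int_0^\tau(|\sigma^\top\pi|^2+q^2)dt\Big]\le c\,\E[e^{K_\tau}X_\tau^2],
\]
where $c$ depends neither on the strategy nor on $\tau$.
\end{lemma}
\pf
Let $w^2=|\sigma^\top\pi|^2+\lambda\sigma_Y^2q^2$, $f=(\kappa^2+c_0)^{1/2}|X|$ and $\varphi_t=2e^{K_t+c_0t}-1\ge1$. Since $|X|\,|\pi^\top\mu+bq|\le fw$, the drift of $\varphi X^2$ is at least
\[
(\varphi+1)f^2-2\varphi fw+\varphi w^2=\varphi(f-w)^2+f^2\ge\tfrac13(f^2+w^2).
\]
Localization and dominated convergence give $\E\int_0^\tau(f^2+w^2)dt\le c\,\E[e^{K_\tau}X_\tau^2]$. Next, $X_t^2\le X_\tau^2-2\int_t^\tau X_-dX$ for $t\le\tau$. By the Burkholder-Davis-Gundy inequality,
\[
\E\sup_{t\le\tau}X_t^2\le\E X_\tau^2+\E\int_0^\tau(f^2+w^2)dt+c\Big(\E\sup_{t\le\tau}X_t^2\Big)^{1/2}\Big(\E\int_0^\tau w^2dt\Big)^{1/2}.
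\]
Young's inequality finishes the proof.
\eof

\section{Relaxed problem and its solution}\label{re}

After the change of variables above, the relaxed problem is
\begin{equation}\label{relax}
\text{minimize }\E X_T^2\quad\text{over }(\pi,q)\in\overline\UU .
\end{equation}

\subsection{The SREs}

For $P=(P_1,P_2)$ put $\Phi(P,x)=P_1(x^+)^2+P_2(x^-)^2$. With $Q_i(y)=P_i+\Gamma_i(y)$, define
\begin{align*}
F_i(v)&=P_i|\sigma^\top v|^2+2\iota_iv^\top(P_i\mu+\sigma\Lambda_i), & F_i^*&=\inf_{v\in\Pi}F_i(v),\\
G_i(u)&=\int\big[\Phi(Q(y),\iota_i-uy)-Q_i(y)\big]\lambda\nu(dy)+2\iota_i\bar bP_iu, & G_i^*&=\inf_{u\ge0}G_i(u).
\end{align*}
Along a process, these are evaluated at the left limit $P_{t-}$. The SREs are
\begin{equation}\label{SRE}
dP_i=-(F_i^*+G_i^*)dt+\Lambda_i^\top dW+\int\Gamma_i(y)\tilde\gamma(dt,dy),\qquad P_{i,T}=1,\qquad i=1,2.
\end{equation}
Multiplying the unknowns by $R_t^2$ gives the equations of \cite{SX}. The equation for $P_2$ does not involve $P_1$.

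\begin{definition}
A \emph{positive solution} consists of bounded c\`adl\`ag adapted $P_i$, predictable $\Lambda_i$ and bounded predictable $\Gamma_i$ that satisfy \eqref{SRE}, such that $Q_i>0$ a.e.\ and
\[
\inf_tP_{i,t}>0,\qquad\int_0^T(|\Lambda_i|^2+|F_i^*|+|G_i^*|)dt<\infty\qquad\text{a.s.}
\]
It is \emph{regular} if $S:=\sup_{t,i}1/P_{i,t}$ belongs to $L^p$ for some $p>1$.
\end{definition}

The process $P$ determines $(\Lambda,\Gamma)$, so we call $P$ the solution. We also use the definition for the second equation alone. In that case we put $(P_1,\Lambda_1,\Gamma_1)=0$, which satisfies the first equation, and we start feedback strategies only from nonpositive wealth.

Let $P$ be a positive solution. Since $F_i^*,G_i^*\le0$, each $P_i$ is a bounded submartingale. Hence $P_i\le1$ and $Q_i\le1$. The functions $F_i$ and $G_i$ are differentiable and strongly convex. Their minimizers $\hat v_i$ and $\hat u_i$ are predictable and satisfy
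\begin{equation}\label{foc}
v^\top\nabla F_i(\hat v_i)\ge0=\hat v_i^\top\nabla F_i(\hat v_i)\quad(v\in\Pi),\qquad G_i'(\hat u_i)\ge0=\hat u_iG_i'(\hat u_i).
\end{equation}
Put $A=\int Q_2y^2\lambda\nu(dy)$. Then
\begin{equation}\label{bounds}
\begin{gathered}
F_i^*=-P_i|\sigma^\top\hat v_i|^2,\qquad|\sigma^\top\hat v_i|\le\kappa+\frac{|\Lambda_i|}{P_i},\qquad G_1^*\ge-\lambda,\qquad\hat u_1\le\frac{\lambda}{2\bar bP_1},\\
\hat u_2=\frac{\big(\bar bP_2-\int Q_2y\lambda\nu(dy)\big)^+}{A}\le\frac{\bar b}A,\qquad G_2^*=-A\hat u_2^2,\qquad\frac{\bar b^2P_2^2}{A}\le2\lambda-2G_2^* .
\end{gathered}
\end{equation}
The first line follows from \eqref{foc} and $G_1(u)\ge2\bar bP_1u-\lambda$. The last inequality follows from $\bar bP_2\le A\hat u_2+\sqrt{\lambda A}$. In particular $\int_0^T(|\sigma^\top\hat v_i|^2+\hat u_i)dt<\infty$ a.s.

The \emph{feedback of $P$} is
\begin{equation}\label{fb}
\pi=\hat v_1X_-^++\hat v_2X_-^-,\qquad q=\hat u_1X_-^++\hat u_2X_-^- .
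\end{equation}
Its wealth is well defined from any initial time and value: between claims it is a multiple of a stochastic exponential, and there are finitely many claims. A negative wealth stays negative, and zero is absorbing. If the initial time is $t_0>0$, we use the zero strategy before $t_0$, and martingale properties refer to $[t_0,T]$.

\begin{lemma}\label{L:ito}
Let $P$ be a positive solution and $X$ a feedback wealth of $P$. Let $\tilde X$ be the wealth of any strategy $(\tilde\pi,\tilde q)$ with $\int_0^T\tilde q^2dt<\infty$ a.s. Put
\[
Z=P_1X^+-P_2X^-,\qquad M=ZX=\Phi(P,X).
\]
\begin{itemize}
\item[(a)] $\Phi(P,\tilde X)$ is a local submartingale. If $(\tilde\pi,\tilde q)\in\UU$, then $\Phi(P_t,\tilde X_t)\le\E[\tilde X_T^2\mid\F_t]$.
\item[(b)] $M$ is a nonnegative local martingale, and $Z$ is a square-integrable martingale with $Z_T=X_T$.
\item[(c)] $Z\tilde X$ is a local submartingale.
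\end{itemize}
\end{lemma}
\pf
Apply the It\^o-Tanaka formula between claims and compensate the jumps. On $\{\iota_i\tilde X_->0\}$, the drift of $\Phi(P,\tilde X)$ is
\begin{equation}\label{drift}
\tilde X_-^2\big[F_i(v)-F_i^*+G_i(u)-G_i^*\big],\qquad(v,u)=(\tilde\pi,\tilde q)/|\tilde X_-| .
\end{equation}
On $\{\tilde X_-=0\}$ it is $P_2|\sigma^\top\tilde\pi|^2+A\tilde q^2$. This proves (a).

For the feedback, $G_i(\hat u_i)\le0$ gives
\begin{equation}\label{comp}
\int\Phi(Q,\iota_i-\hat u_iy)\lambda\nu(dy)\le\lambda+2\bar b\hat u_i .
\end{equation}
So the jumps of $M$ can be compensated, and \eqref{drift} shows that $M$ has zero drift. On $\{\iota_iX_->0\}$, the drift of $\iota_iZ$ is $|X_-|$ times
\[
\iota_i\hat v_i^\top(P_i\mu+\sigma\Lambda_i)-F_i^*+\iota_i\bar bP_i\hat u_i-G_i^*+\int\Big[\frac{\iota_i}2\Phi_x(Q,\iota_i-\hat u_iy)-Q_i\Big]\lambda\nu(dy).
\]
Since $x\Phi_x=2\Phi$, this equals $-\frac12\hat v_i^\top\nabla F_i(\hat v_i)-\frac12\hat u_iG_i'(\hat u_i)=0$. Thus $Z$ is a local martingale. As $Z^2\le M$, it is bounded in $L^2$ over all stopping times. This proves (b).

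Finally, on $\{\iota_iX_->0\}$ the drift of $Z\tilde X$ is
\[
\tfrac12|X_-|\big[\tilde\pi^\top\nabla F_i(\hat v_i)+\tilde qG_i'(\hat u_i)\big]\ge0 .
\]
The compensation is justified by \eqref{comp} and the Cauchy-Schwarz inequality. Once $X$ reaches zero, $Z\tilde X$ vanishes. This proves (c).
\eof

A \emph{square-integrable deflator} is a strictly positive square-integrable martingale $D$ such that $DX$ is a supermartingale for every strategy in $\UU$. Put
\[
U^{(p)}_t=\max_i\E[(D^i_{t,T})^p\mid\F_t].
\]

\begin{theorem}\label{Th:ex}
\begin{itemize}
\item[(a)] The second equation of \eqref{SRE} has a positive solution if and only if there is a square-integrable deflator. It then has a greatest positive solution $L_2$.
\item[(b)] If
\begin{equation}\label{E}
\E e^{(3+2\sqrt2)K_T}<\infty,
\end{equation}
then the system \eqref{SRE} has a greatest positive solution $L=(L_1,L_2)$, and $1/L_i\le U^{(2)}$. The component $L_2$ is the one in (a).
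\end{itemize}
For these solutions, $\E\int_0^T|\Lambda_i|^2dt\le1$.
\end{theorem}
\pf
If $P_2$ is a positive solution, start its feedback from $-1$. By Lemma \ref{L:ito}, $-Z$ is a square-integrable deflator. It remains to construct the solutions.

\emph{Truncation.} Let $F_i^k$ and $G_i^k$ be the infima of $F_i$ and $G_i$ over
\[
\{v\in\Pi:|\sigma^\top v|\le k\one_{\{\kappa\le k\}}\}\qquad\text{and}\qquad[0,k].
\]
Consider \eqref{SRE} with $F_i^k,G_i^k$ in place of $F_i^*,G_i^*$. Let $\PP'$ be the equivalent probability with density $e^{-\lambda\sigma_Y^2T}\prod_{l\le N_T}(1+Y_l^2)$. Under $\PP'$, $W$ is a Brownian motion and $\gamma$ is an independent Poisson measure with the finite intensity $\lambda\nu'$, where $\nu'(dy)=(1+y^2)\nu(dy)$. Written under $\PP'$, the truncated equation has the generator
\[
g_i=F_i^k+G_i^k-\int\Gamma_i(y)y^2\lambda\nu(dy).
\]
This is an infimum of affine functions of $(P_i,\Lambda_i,\Gamma_i)$. Their coefficients of $P_i$ and $\Lambda_i$ are uniformly bounded. Their coefficient of $\Gamma_i(y)$, relative to $\lambda\nu'(dy)$, is
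\[
\frac{[(1-\iota_iuy)^+]^2}{1+y^2}-1\in[-1,k^2].
\]
So $g_i$ is Lipschitz, and $g_i(\Gamma)-g_i(\tilde\Gamma)\ge\int\varrho\,(\Gamma-\tilde\Gamma)\lambda\,d\nu'$ with $\varrho=-\one_{\{\Gamma\ge\tilde\Gamma\}}+k^2\one_{\{\Gamma<\tilde\Gamma\}}$.

A Lipschitz BSDE with square-integrable data has a unique square-integrable solution \cite[Lemma 2.4]{TL}. If the preceding inequality holds with a bounded predictable $\varrho\ge-1$, the comparison principle holds as well \cite[Theorem 4.2]{QS}. We apply these results first for $i=2$ and then for $i=1$, noting that $g_1$ is nondecreasing in $Q_2$. If $P_i>0$, $\Lambda_i=0$, $\Gamma_i=0$ and $Q_2\ge0$, then $-(k^2+\lambda+c_0)P_i\le g_i\le0$. Hence the solutions satisfy
\[
e^{-(k^2+\lambda+c_0)T}\le P_i^k\le1,\qquad P_i^{k+1}\le P_i^k,
\]
and the same holds for $Q_i^k$. Put $L_i=\lim_kP_i^k$. From now on we work under $\PP$.

\emph{Lower bounds.} Let $X^k$ be the wealth given by \eqref{fb} with the truncated minimizers $v_i^k,u_i^k$, started from $x$ at time $t$. These gains are bounded in the sense above and $\sigma_Y^2<\infty$, so the strategy is in $\UU$. The computation \eqref{drift} gives
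\begin{equation}\label{rep}
\E[(X^k_T)^2\mid\F_t]=\Phi(P_t^k,x).
\end{equation}
Take $x=\iota_i$. By Lemma \ref{L:ito}(a), every positive solution satisfies $P_i\le P^k_i$, and so $P_i\le L_i$.

If $D$ is a square-integrable deflator and $x=-1$, then $D_t\le\E[D_T|X^k_T|\mid\F_t]$. By \eqref{rep} and the Cauchy-Schwarz inequality,
\[
P_{2,t}^k\ge D_t^2/\E[D_T^2\mid\F_t].
\]
Under \eqref{E}, use \eqref{D2} with $p=2$ and $\rho=1+1/\sqrt2$, for which $(2\rho-1)\rho'=3+2\sqrt2$. It shows that $D^1$ and $D^2$ are square-integrable martingales. So $\iota_iD^iX^k$ is a submartingale, and the same argument gives $P_i^k\ge1/U^{(2)}$.

In both cases the lower bound is independent of $k$, is c\`adl\`ag, and has an a.s.\ positive infimum. Lemma \ref{L:lim} now shows that the limit is a positive solution with the stated bound on $\Lambda_i$.
\eof

The next theorem is our main result.

\begin{theorem}\label{Th:un}
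If \eqref{U} holds, then $L$ is the unique regular solution of \eqref{SRE}. Condition \eqref{U} holds in each of the following cases:
\begin{itemize}
\item[(i)] $K_T$ is bounded;
\item[(ii)] $\E[Y^2\log^\beta(1+Y)]<\infty$ and $\E\exp(ce^{K_T/\beta})<\infty$ for some $\beta\in(0,2)$ and $c>0$.
\end{itemize}
In case (i), $L$ is bounded below by a positive constant and its feedback belongs to $\UU$. In case (ii), the feedback belongs to $\UU$ if moreover $\E\exp(e^{\alpha K_T})<\infty$ for some $\alpha>1/\beta$.
\end{theorem}

The proof rests on the lemma below. Assume \eqref{U} and write $\chi_k=\|e^{K_T}\|_k$. Then every $\chi_k$ is finite. By \eqref{D2} and Doob's inequality, $\sup_tD^i_t$ and $\sup_tU^{(p)}_t$ have moments of all orders. In particular, $L$ exists and is regular.

Let $P$ be any regular solution. Fix $t_0\in[0,T)$ and $i\in\{1,2\}$. Let $X,Z,M$ be the processes of Lemma \ref{L:ito} for the feedback $(\pi,q)$ of $P$, started from $\iota_i$ at $t_0$. Let $\hat X,\hat Z$ be the corresponding processes for $L$. Suprema and time integrals of these processes start at $t_0$. With $\inf\emptyset=\infty$, put
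\[
\tau_l=\inf\{t\ge t_0:M_t>e^l\},\quad
z_l=\E\big[\sup_t\hat Z_t^2;\ \tau_l\le T\big],\quad
I_l=1+\E\big[e^{K_T}X_T^2;\ X_T^2\le e^l\big].
\]

\begin{lemma}\label{L:key}
There are constants $c,k_0$ and $\varepsilon_0\in(0,1)$ such that the following holds. If $k\ge k_0$, $\chi_k\delta(k)\le\varepsilon_0$, $j=\lfloor k/48\rfloor$ and $\tau=\tau_{2j}\wedge T$, then
\begin{align}
\mathcal H:=\E\Big[\sup_{t\le\tau}X_t^2+\int_{t_0}^\tau(|\sigma^\top\pi|^2+q^2)dt\Big]&\le cI_{15j},\label{key1}\\
\min_{j\le l\le2j}\Big(\E\big[|\hat Z_{\tau_l}X_{\tau_l}|;\ \tau_l\le T\big]\Big)^2&\le c\,z_j\,\delta(k)\,I_{15j}.\label{key2}
\end{align}
\end{lemma}
\pf
Constants in this proof do not depend on $k$.

\emph{Step 1: a priori bounds.} Since $M$ is a nonnegative supermartingale with $M_{t_0}\le1$, we have $\PP(\sup_tM_t\ge s)\le1/s$. So $\sup_t\sqrt{M_t}\in L^{s}$ for all $s<2$. As $X^2\le SM$ and $S\in L^p$ with $p>1$, H\"older's inequality gives $\sup_t|X_t|\in L^{s}$ for some $s>1$. Hence $D^1X$ and $-D^2X$ are true submartingales. For every stopping time $\vartheta\in[t_0,T]$ we get
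\begin{equation}\label{price}
|X_\vartheta|\le\max_{i'}\E\big[D^{i'}_{\vartheta,T}|X_T|\mid\F_\vartheta\big].
\end{equation}
At $\vartheta=t_0$ this yields $1\le U^{(2)}_{t_0}P_{i,t_0}$. Since $t_0$ and $i$ are arbitrary, right-continuity gives $S\le\sup_tU^{(2)}_t$. By \eqref{D2} with $p=\rho=2$ and Doob's inequality, $\|S\|_{2s}\le c\chi_{6s}^3$ for all $s\ge2$.

Define the predictable process $\Theta=\max(1/P_{1,-},1/P_{2,-},\hat u_1,\hat u_2)\ge1$. By \eqref{bounds}, $\Theta\le c(S+1/A)$. Choose $y_0>0$ with $\nu([y_0,\infty))>0$. Jensen's inequality on $[y_0,\infty)$ gives $A^{-s}\le c^s\int Q_2^{-s}\lambda\,d\nu$. By compensation, $\E\int_0^TA^{-s}dt\le c^s\,\E[N_TS^s]$. Therefore
\begin{equation}\label{Theta}
\|\Theta\|_{L^s(dt\otimes d\PP)}\le c_1\chi_{6s}^3\qquad(s\ge2),
\end{equation}
with $c_1$ independent of $s$.

The processes $M$ and $X$ are continuous outside the claim times. At a claim of size $Y$,
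\begin{equation}\label{jump}
M_t\le2\Theta_t^3(1+Y^2)M_{t-},\qquad X_t^2\le(1+Y^2)(X_{t-}^2+q_t^2).
\end{equation}
Also $X_{t-}^2+q_t^2\le2\Theta_t^3e^{2j}$ on $(t_0,\tau]$. Consider the predictable set
\[
B=\{e^{K}>e\chi_k\}\cup\{\Theta>ec_1\chi_k^3\}.
\]
By Markov's inequality and \eqref{Theta} with $s=k/6$, its $dt\otimes d\PP$-measure is at most $ce^{-8j}$. Compensation and the Cauchy-Schwarz inequality give
\begin{equation}\label{bad}
\E\sum_{t_0<T_l\le\tau}\one_B(T_l)\,e^{K_{T_l}}X_{T_l}^2\le ce^{2j}\,\E\int_0^T\one_Be^{K}\Theta^3dt\le ce^{-2j}.
\end{equation}
The same sum without $\one_B$ has finite expectation, and $X^2\le Se^{2j}$ before $\tau$. So Lemma \ref{L:en} applies on $[t_0,\tau]$, and $\mathcal H\le c\,\E[e^{K_\tau}X_\tau^2]<\infty$. Finally, $\delta(k)\ge k^{-2}$ for $k\ge3$. Hence $\chi_k\le k^2$, and $\Theta\le ck^6$ outside $B$.

\emph{Step 2: proof of \eqref{key1}.} In \eqref{price} with $\vartheta=\tau$, split according to whether $X_T^2\le e^{15j}$. On the first part use the Cauchy-Schwarz inequality and \eqref{D1}. On the second use $|X_T|\le e^{-15j/4}|X_T|^{3/2}$, H\"older's inequality and $\E[X_T^2\mid\F_\tau]\le M_\tau$. We obtain
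\[
e^{K_\tau}X_\tau^2\le c\,\E\big[e^{K_T}X_T^2\one_{\{X_T^2\le e^{15j}\}}\mid\F_\tau\big]
+2e^{K_\tau}\big(U^{(4)}_\tau\big)^{1/2}e^{-15j/2}M_\tau^{3/2}.
\]
Hence $\E[e^{K_\tau}X_\tau^2;\,M_\tau\le e^{5j}]\le cI_{15j}$.

If $M_\tau>e^{5j}$, then $\tau$ is a claim time. If moreover $\tau$ is outside $B$ and $k$ is large, then \eqref{jump} forces the claim to exceed $e^j$. Since $\E[1+Y^2;\,Y>e^j]\le c\delta(k)$, compensation and \eqref{bad} give
\[
\E[e^{K_\tau}X_\tau^2;\,M_\tau>e^{5j}]\le c\chi_k\delta(k)\mathcal H+c .
\]
Thus $\mathcal H\le cI_{15j}+c\varepsilon_0\mathcal H$, and \eqref{key1} follows for small $\varepsilon_0$.

\emph{Step 3: proof of \eqref{key2}.} Let $\mathcal T$ be the random set of distinct finite values among $\tau_j,\dots,\tau_{2j}$. For $t\in\mathcal T$, let $m_t$ be the number of $l\in\{j,\dots,2j\}$ with $\tau_l=t$.

Each $t\in\mathcal T$ equals $\tau_l$ for exactly one $l\ge j$ with $\tau_l<\tau_{l+1}$. On the event $\{\tau_l<\tau_{l+1}\}\in\F_{\tau_l}$ we have $M_{\tau_l}\le e^{l+1}$, so $\PP(\tau_{l+2}\le T\mid\F_{\tau_l})\le1/e$. For any c\`adl\`ag adapted $V$ it follows that
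\begin{equation}\label{sparse}
\E\sum_{t\in\mathcal T}V_t^2\le2\sum_{l\ge j}\E\big[\sup_tV_t^2;\ \tau_l\le T<\tau_{l+2}\big]\le4\,\E\big[\sup_tV_t^2;\ \tau_j\le T\big].
\end{equation}

If $t\in\mathcal T$ is not a claim time, then $m_t=1$. At a claim time, $m_t\le j+1$ and $m_t\le1+\log(M_t/M_{t-})$. Outside $B$, \eqref{jump} therefore gives
\[
m_t\le ck\Big(1\wedge\frac{\log(k+Y)}k\Big).
\]
We use \eqref{sparse} with $V=X_{\cdot\wedge\tau}$ for the times that are not claim times, compensation for the claims outside $B$, and \eqref{bad} for the claims in $B$. This yields
\[
\E\sum_{t\in\mathcal T}m_t^2X_t^2\le4\mathcal H+ck^2\delta(k)\mathcal H+c(j+1)^2e^{-2j}\le ck^2\delta(k)I_{15j}.
\]
By the Cauchy-Schwarz inequality and \eqref{sparse} with $V=\hat Z$,
\[
\sum_{l=j}^{2j}\E\big[|\hat Z_{\tau_l}X_{\tau_l}|;\ \tau_l\le T\big]
=\E\sum_{t\in\mathcal T}m_t|\hat Z_tX_t|\le ck\big(z_j\delta(k)I_{15j}\big)^{1/2}.
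\]
The left side has $j+1\ge k/48$ terms, so \eqref{key2} follows.
\eof

\noindent\textbf{Proof of Theorem \ref{Th:un}.}
\emph{Uniqueness.} We have $\E X_T^2\le1$, $z_j\le4$ and $\PP(e^{K_T}>e\chi_k)\le e^{-k}$. Hence
\[
I_{15j}\le1+e\chi_k+e^{15j}\chi_2e^{-k/2}\le c\chi_k .
\]
By \eqref{Theta} and Lemma \ref{L:ito}(c) for $L$, the process $\hat ZX$ is a local submartingale. It starts from $L_{i,t_0}$. By \eqref{key1}, it has an integrable supremum up to $\tau_{2j}\wedge T$. Stop it at $\tau_l\wedge T$, where $l$ attains the minimum in \eqref{key2}. This gives
\[
\E L_{i,t_0}\le\E|\hat X_TX_T|+c\sqrt{\chi_k\delta(k)}\le\sqrt{\E L_{i,t_0}\,\E P_{i,t_0}}+c\sqrt{\chi_k\delta(k)} .
\]
Let $k\to\infty$ along a sequence with $\chi_k\delta(k)\to0$. Then $\E L_{i,t_0}\le\E P_{i,t_0}$. Since $P\le L$ and both are right-continuous, $P=L$.

\emph{The two cases.} By dominated convergence, $\delta(k)\to0$. So (i) implies \eqref{U}. In case (ii), $\chi_k\le ck^\beta$. Moreover,
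\[
k^\beta\Big(1\wedge\frac{\log(k+Y)}k\Big)^2\le2k^{\beta-2}\log^2k+2\log^\beta(1+Y),
\]
and the left side tends to zero pointwise. Thus $\delta(k)=o(k^{-\beta})$, and \eqref{U} holds. In both cases $\chi_k\delta(k)\to0$, so Lemma \ref{L:key} applies with $k=48j$ for all large $j$.

\emph{Square integrability.} Take $P=L$ and $t_0=0$. Other initial values follow by scaling. By \eqref{key1} and monotone convergence, it suffices to show that $\sup_lI_l<\infty$. This is clear in case (i). In that case $U^{(2)}$ is bounded, which also gives the lower bound on $L$.

In the remaining case, $\chi_k\le ck^{1/\alpha}$ with $1/\alpha<\beta$. Put $\psi(l)=\E[X_T^2;\,X_T^2>e^l]$, and suppose that
\begin{equation}\label{boot}
\psi(l)\le cl^{-s}\qquad(l\ge1).
\end{equation}
This is true for $s=0$. Splitting on the event $\{e^{K_T}>e\chi_{6l}\}$ gives
\[
\E[e^{K_T}X_T^2;\ e^l<X_T^2\le e^{2l}]\le cl^{1/\alpha-s}+ce^{-l}.
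\]
Sum this over $l=1,2,4,\dots$. If $s>1/\alpha$, then $\sup_lI_l<\infty$. If $s<1/\alpha$, then $I_l\le cl^{1/\alpha-s}$.

Suppose $s<1/\alpha$. In $Z_t=\E[X_T\mid\F_t]$, split according to whether $X_T^2>e^{j/2}$. Doob's inequality and $\PP(\tau_j\le T)\le e^{-j}$ give $z_j\le8\psi(j/2)+2e^{-j/2}\le cj^{-s}$. Now $\hat ZX=M$ is a supermartingale, so the left side of \eqref{key2} is at least $\psi(2j)^2$. Hence
\[
\psi(2j)^2\le cj^{-2s-(\beta-1/\alpha)} .
\]
So \eqref{boot} holds with $s$ increased by $(\beta-1/\alpha)/2$. We repeat the argument, lowering $s$ slightly if it equals $1/\alpha$. After finitely many steps, $s>1/\alpha$.
\eof

\begin{remark}
The requirement $p>1$ in the definition of regularity cannot be relaxed to $p>0$, even for constant coefficients. Let $m=n=1$, $\Pi=\R$, $\mu=0$ and $\sigma=1$. Let $\Xi\ge0$ be a Brownian local martingale with $\Xi_0>0=\Xi_T$. Then $P_1=1/(1+\Xi)$ and $P_2=e^{-c_0(T-t)}P_1$ form a positive solution different from $L$, and $S\in L^p$ for every $p<1$.
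\end{remark}

\subsection{Solution to the relaxed problem \eqref{relax}}

\begin{theorem}\label{Th:rel}
Assume either that \eqref{E} holds and $x\in\R$, or that there is a square-integrable deflator and $x\le0$. Then the feedback of $L$ belongs to $\overline\UU$ and is optimal for \eqref{relax}. Its wealth $\hat X$ satisfies
\[
\E\hat X_T^2=\Phi(L_0,x)=\inf_{\UU}\E X_T^2,\qquad\E\hat X_T=L_{1,0}x^+-L_{2,0}x^- .
\]
\end{theorem}
\pf
By Lemma \ref{L:ito}(a), $\E X_T^2\ge\Phi(L_0,x)$ on $\UU$, and hence on $\overline\UU$. Let $X^k$ be as in \eqref{rep}, with $t=0$. Since $\UU$ is convex, the parallelogram identity gives
\[
\E(X_T^k-X_T^l)^2\le2\Phi(P_0^k,x)+2\Phi(P_0^l,x)-4\Phi(L_0,x)\longrightarrow0 .
\]
By Lemma \ref{L:lim}, a subsequence of $X^k$ converges uniformly to $\hat X$ a.s. So $X_T^k\to\hat X_T$ in $L^2$. This proves admissibility and the first formula. The second is the martingale property of $Z$ in Lemma \ref{L:ito}(b).
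\eof

\section{Solution to the mean-variance problem \eqref{optm}}\label{mv}

We return to general $r$ and $a$.

\begin{theorem}\label{Th:mv}
Suppose that the second equation of \eqref{SRE} has a positive solution, as is the case under \eqref{E}. Let $L_2$ be the greatest one, with minimizers $\hat v_2,\hat u_2$. Then $0<L_{2,0}<1$. For $z\ge x_*$ put
\[
\hat\zeta=\frac{z-L_{2,0}x_*}{1-L_{2,0}} .
\]
The strategy
\begin{equation}\label{eff}
\hat\pi_t=\hat v_{2,t}\,(h_t^{\hat\zeta}-X_{t-}),\qquad\hat q_t=\hat u_{2,t}\,(h_t^{\hat\zeta}-X_{t-})
\end{equation}
solves \eqref{optm}, and the efficient frontier is
\begin{equation}\label{front}
\mathrm{Var}(X_T)=\frac{L_{2,0}}{1-L_{2,0}}\,(z-x_*)^2,\qquad z\ge x_* .
\end{equation}
The infimum over $\UU$ has the same value. Under the square-integrability conditions of Theorem \ref{Th:un}, the strategy \eqref{eff} itself belongs to $\UU$.
\end{theorem}
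\pf
In \eqref{relax} with $x=-1$, the strategy $\pi=0$, $q=bX_-^-/(\lambda\sigma_Y^2)$ is in $\UU$ and has cost $e^{-c_0T}$. So $L_{2,0}\le e^{-c_0T}<1$.

Apply Theorem \ref{Th:rel} to $R(X-h^{\hat\zeta})$, which starts from $x_*-\hat\zeta\le0$. The optimal feedback is \eqref{eff}, and under it
\[
\E X_T=\hat\zeta+L_{2,0}(x_*-\hat\zeta)=z .
\]
Every strategy in $\overline\UU$ with mean $z$ satisfies
\[
\mathrm{Var}(X_T)=\E(X_T-\hat\zeta)^2-(z-\hat\zeta)^2\ge L_{2,0}(x_*-\hat\zeta)^2-(z-\hat\zeta)^2,
\]
with equality for \eqref{eff}. The right side equals that of \eqref{front}.

If $z>x_*$, approximate \eqref{eff} by strategies in $\UU$. Multiplying them by constants that tend to $1$ makes their means exactly $z$. So the infimum over $\UU$ is the same. If $z=x_*$, the zero strategy is efficient.
\eof

\section{Sharpness of the assumptions}\label{sh}

In this section $m=n=1$, $\sigma=1$ and $r=a=0$.

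\begin{theorem}\label{Th:noex}
Let $\Pi=\R$ and $0<c<3+2\sqrt2$. There is a process $\mu$ with $\E e^{cK_T}<\infty$ for which the second equation of \eqref{SRE} has no positive solution.
\end{theorem}
\pf
Choose $\varkappa\in(2-\sqrt2,2+\sqrt2)$ with $\varkappa^2/2\ge c$. Then $2\varkappa-1>\varkappa^2/2$. Let $\mathfrak s(t)=\int_0^t(T-s)^{-1}ds$, and define a Brownian motion $\tilde W$ by $\tilde W_{\mathfrak s(t)}=-\int_0^t(T-s)^{-1/2}dW_s$. Put
\[
\tau=\inf\{s:\tilde W_s=\varkappa s-1\},\qquad\mu_t=(T-t)^{-1/2}\one_{\{\mathfrak s(t)\le\tau\}} .
\]
Then $K_T=\tau$. Its inverse Gaussian density shows that $\E e^{s\tau}<\infty$ exactly when $s\le\varkappa^2/2$.

Let $H_l=\exp(\tilde W_{\tau\wedge l}-\frac12(\tau\wedge l))$. Then $H_l^2\to e^{(2\varkappa-1)\tau-2}$, so $\E H_l^2\to\infty$ by Fatou's lemma. Under the measure $H_l\,d\PP$, the process $W+\int\mu\,dt$, stopped when $\mathfrak s$ reaches $\tau\wedge l$, is a stopped Brownian motion. The payoff $-H_l/\E H_l^2$ has expectation $-1$ under this measure. By martingale representation in the Brownian filtration, it is replicated from $x=-1$ with $q=0$. The replicating strategy is in $\UU$, by the Burkholder-Davis-Gundy and H\"older inequalities, because $H_l$ and $1/H_l$ have all moments. Lemma \ref{L:ito}(a) would give $P_{2,0}\le1/\E H_l^2\to0$ for any positive solution, a contradiction.
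\eof

\begin{theorem}\label{Th:noun}
Let $\Pi=\R_+$. Fix either
\begin{itemize}
\item[(a)] numbers $\beta\in(0,2)$ and $0<\alpha<1/\beta$, or
\item[(b)] an increasing function $\Psi:\R_+\to\R_+$.
\end{itemize}
There are a claim law of finite variance and a process $\mu\ge0$, predictable for the filtration of the claims, with the following properties. The variable $K_T$ has all exponential moments. In case (a),
\[
\E[Y^2\log^\beta(1+Y)]<\infty\qquad\text{and}\qquad\E\exp(e^{\alpha K_T})<\infty,
\]
and in case (b), $\E\Psi(K_T)<\infty$. The system \eqref{SRE} has two regular solutions $P$ and $L$, with $P_{2,0}<L_{2,0}$. For both, $S$ has moments of all orders.
\end{theorem}
\pf
We first construct $P$ and then read off $\mu$ from the equation.

\emph{Step 1: the claim law.} Let $1<y_1<y_2<\cdots$ be a sequence to be chosen in Step 3. Put $\nu(\{y_j\})=2^{-j}y_j^{-2}$, and place the remaining mass at $1$. Define
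\[
a_j=\int_{y\ge y_j}y^2\nu(dy)=2^{1-j},\qquad h_j=j^{-2},\qquad\varepsilon_j=h_j^2a_j,\qquad p_*=e^{-c_0T},
\]
and
\[
Q^{(j)}(y)=h_{j+1}\one_{\{y\ge y_j\}}+\varepsilon_j\one_{\{y<y_j\}} .
\]
Let $A_j,B_j,C_j$ be the integrals of $y^2Q^{(j)}$, $yQ^{(j)}$, $Q^{(j)}$ against $\lambda\nu$. Each is at most $ch_ja_j$. Fix $j_0$ so large that $\sum_{j\ge j_0}4A_j/(\bar b^2h_j)\le T/2$ and, for $j\ge j_0$,
\[
A_j,B_j\le\bar bh_j/2,\qquad C_j\le\lambda h_j,\qquad h_j<p_* .
\]
For $j\ge j_0$, let $p_j$ solve the ordinary differential equation
\[
p_j'=A_ju_j^2+\lambda p_j-C_j,\qquad u_j=\frac{\bar bp_j-B_j}{A_j},\qquad p_j(0)=h_j .
\]
Then $u_j\ge\bar bp_j/(2A_j)\ge1$ and $p_j'\ge\bar b^2p_j^2/(4A_j)$. So $p_j$ increases to $p_*$ in a time $d_j\le4A_j/(\bar b^2h_j)$.

\emph{Step 2: the solution.} The process $P_2$ runs through stages, beginning with stage $j_0$ at time $0$. If stage $j$ begins at time $t_j$, then $P_{2,t}=p_j(t-t_j)$ until the next claim or until $t_j+d_j$, whichever comes first. There are three outcomes.
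\begin{itemize}
\item A claim of size at least $y_j$ arrives. Then $P_2$ jumps to $h_{j+1}$, and stage $j+1$ begins.
\item A smaller claim arrives. Then $P_2$ jumps to $\varepsilon_j$, and the stages end.
\item No claim arrives. Then $P_2$ reaches $p_*$, and the stages end.
\end{itemize}
There are finitely many claims, so there is a last stage $J$. It ends at a time $\vartheta\le T/2$, with $P_{2,\vartheta}\le p_*$. Put $\mu=0$ on $[0,\vartheta]$. On $(\vartheta,T]$ put
\[
\mu=\Big(\frac{\log(1/P_{2,\vartheta})}{T-\vartheta}-c_0\Big)^{1/2},\qquad P_{2,t}=e^{-(\mu^2+c_0)(T-t)} .
\]

Take $\Lambda_2=0$. During stage $j$, take $Q_2=Q^{(j)}$. Then $F_2^*=0$, $\hat u_2=u_j$ and $G_2^*=-A_ju_j^2$, so the equation for $p_j$ is exactly \eqref{SRE} between claims. After $\vartheta$, take $\Gamma_2=0$. Then $F_2^*+G_2^*=-(\mu^2+c_0)P_2$, and \eqref{SRE} holds again.

The triple $(P_1,\Lambda_1,\Gamma_1)=(1,0,0)$ solves the first equation. Indeed, $F_1^*=0$ because $\mu\ge0$, and $G_1^*=0$ because $G_1$ is convex with $G_1(0)=0$ and $G_1'(0)=2b>0$. Thus $P$ is a positive solution.

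\emph{Step 3: moments.} By construction,
\[
\max(S,e^{K_T})\le1/\varepsilon_J\le x_J,\quad\text{where }x_j:=j^42^j,
\]
and $\PP(J>j)\le\nu([y_j,\infty))\le y_j^{-2}$ for $j\ge j_0$.

In case (a), choose $\beta<\beta'<1/\alpha$ and $y_j=\exp(2^{j/\beta'})$. Then $\sum_j2^{-j}\log^\beta(1+y_j)<\infty$ and $\sum_j\exp(x_{j+1}^\alpha)y_j^{-2}<\infty$. In case (b), choose $y_j$ with $\sum_j(\Psi(x_{j+1})+e^{x_{j+1}})y_j^{-2}<\infty$. In both cases the stated moment conditions hold for $Y$, $K_T$ and $P$. By Theorem \ref{Th:ex} and \eqref{D2}, the greatest solution $L$ exists, and $\sup_{t,i}1/L_{i,t}$ has all moments.

\emph{Step 4: $P\ne L$.} Start the feedback of $P$ from $-1$, and let $M=P_2X^2$. In stage $j$, a claim of size $y$ multiplies $M$ by $(1+u_jy)^2Q^{(j)}(y)/p_j$. Let $\rho_j$ be the integral of this factor against $\lambda\nu$, and $\rho_j^+$ the integral over $\{y\ge y_j\}$. Between claims,
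\[
M'/M=p_j'/p_j-2\bar bu_j=\lambda-\rho_j .
\]
Integrating over the time and size of the next claim gives
\[
\E[M_{t_{j+1}};\,J>j]=w_j\,\E[M_{t_j};\,J\ge j],\qquad
w_j:=\int_0^{d_j}\rho_j^+(s)\,e^{-\int_0^s\rho_j}\,ds>0 .
\]
We have $\rho_j\ge A_ju_j^2/p_j\ge p_j'/p_j-\lambda$ and $u_j\ge1$. Therefore
\[
e^{-\int_0^{d_j}\rho_j}\le\frac{e^{\lambda T}h_j}{p_*},\qquad
\frac{\rho_j-\rho_j^+}{\rho_j}\le\frac{\varepsilon_j\int(1+u_jy)^2\nu(dy)}{h_{j+1}u_j^2a_j}\le ch_j .
\]
So $w_j\ge1-ch_j$, and $w:=\prod_{j\ge j_0}w_j>0$. Optional stopping of the supermartingale $M$ gives
\[
\E[X_T^2;\,J<j]\le P_{2,0}-\E[M_{t_j};\,J\ge j]\le(1-w)P_{2,0} .
\]
Letting $j\to\infty$ yields $\E X_T^2<P_{2,0}$. By Theorem \ref{Th:rel}, the feedback wealth $\hat X$ of $L$ started from $-1$ has $\E\hat X_T^2=L_{2,0}$. Hence $P_2\ne L_2$.

Finally, the proof of \eqref{Theta} uses only the exponential moments of $K_T$, so the feedback of $L$ has $\int_0^Tq^2dt<\infty$ a.s. By Lemma \ref{L:ito}, $(L_2-P_2)\hat X^2$ is a nonnegative local supermartingale. It is not identically zero, since $\hat X<0$. Therefore $L_{2,0}>P_{2,0}$.
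\eof

In these markets, inserting the regular solution $P$ into \eqref{front} would understate the minimal variance for every $z>x_*$.

\section{Concluding remarks}\label{cr}

For claims of finite variance and unbounded coefficients satisfying \eqref{E}, the Riccati method solves the investment-reinsurance problem over $\overline\UU$, provided that the greatest solution is used. Whether this is the only regular solution depends on the claims as well as on the market. Condition \eqref{U} is sufficient, and it gives the optimal exponent under each moment assumption $\E[Y^2\log^\beta(1+Y)]<\infty$ with $0<\beta<2$.

We do not claim that \eqref{U} is necessary for an individual market, or that it is optimal for light-tailed claims. It is much stronger than \eqref{E}. A factor model with only some exponential moments is covered by Theorem \ref{Th:mv} when \eqref{E} holds, but not by Theorem \ref{Th:un}. Random interest rates are outside the scope of this paper.

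\appendix
\section{Supplement to the proofs of Theorems \ref{Th:ex} and \ref{Th:rel}}\label{app}

\begin{lemma}\label{L:lim}
Let $i$ range over $\{2\}$ or over $\{1,2\}$. Suppose that $P_i^k\ge\ell$ for all $k$, where $\ell$ is c\`adl\`ag and adapted with $\inf_t\ell_t>0$ a.s. Then the limits $L_i$ form a positive solution of the corresponding equations, with $\E\int_0^T|\Lambda_i|^2dt\le1$. Along a subsequence, the truncated feedback wealth $X^k$ converges uniformly a.s.\ to the feedback wealth of $L$. If only $i=2$ is considered, the initial wealth is taken to be nonpositive.
\end{lemma}
\pf
\emph{The jump terms.} Put $Q_i=\lim_kQ_i^k$ and $\Gamma_i=Q_i-\lim_kP^k_{i,-}$. At each claim, $Q_{i,T_l}(Y_l)=L_{i,T_l}>0$. So $Q_i>0$ a.e. By dominated convergence, the convex functions $G_i$ built from $(P^k,Q^k)$ converge pointwise to the strongly convex function built from $(L,Q)$. Hence $u_i^k\to\hat u_i$ and $G_i^k\to G_i^*$ a.e.

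Since $P_2^k$ takes values in $[0,1]$ and $F_2^k,G_2^k\le0$, we have $\E\int_0^T|G_2^k|dt\le1$. By Fatou's lemma the same holds for $G_2^*$. The inequalities \eqref{bounds} are algebraic, so they apply to $(L,Q)$. The last of them gives $\int_0^TA^{-1}dt<\infty$ a.s. As $Q_2^k\ge Q_2$, they also give
\[
|G_i^k|\le\lambda+\bar b^2/A,\qquad u_i^k\le c(1/\ell+1/A).
\]
So $u_i^k\to\hat u_i$ and $G_i^k\to G_i^*$ in $L^1(dt)$ a.s.

\emph{The Brownian terms.} We drop the index $i$. It\^o's formula for $(P^k)^2$ gives $\E\int_0^T|\Lambda^k|^2dt\le1$. Pass to a subsequence with a weak limit $\Lambda$ in $L^2(dt\otimes d\PP)$. Put $f=\lambda+\bar b^2/A+2\kappa^2$ and
\[
\vartheta_j=\inf\Big\{t:\ \ell_t<1/j\ \text{ or }\int_0^tf\,ds>j\Big\}\wedge T .
\]
Almost surely, $\vartheta_j=T$ for large $j$. Before $\vartheta_j$ we have $0\le-F^k-G^k\le f+2j|\Lambda^k|^2$.

Let $\phi$ solve $\phi''=24j\phi'+2$ with $\phi(0)=\phi'(0)=0$. For $l>k$, apply It\^o's formula to $\phi(\Delta)$, where $\Delta=P^k-P^l\in[0,1]$. The jump correction is nonnegative by convexity. Using $|\Lambda^l|^2\le3(|\Lambda^k-\Lambda^l|^2+|\Lambda^k-\Lambda|^2+|\Lambda|^2)$, we get
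\begin{multline*}
\E\int_0^{\vartheta_j}\big(6j\phi'(\Delta)+1\big)|\Lambda^k-\Lambda^l|^2dt\\
\le\E\phi(\Delta_{\vartheta_j})+\E\int_0^{\vartheta_j}\phi'(\Delta)\big(f+6j|\Lambda^k-\Lambda|^2+6j|\Lambda|^2\big)dt .
\end{multline*}
Let $l\to\infty$, using weak lower semicontinuity on the left and dominated convergence on the right. After cancellation,
\[
\E\int_0^{\vartheta_j}|\Lambda^k-\Lambda|^2dt\le\E\phi(P^k_{\vartheta_j}-L_{\vartheta_j})+\E\int_0^{\vartheta_j}\phi'(P^k-L)(f+6j|\Lambda|^2)dt .
\]
The right side tends to zero as $k\to\infty$. Along a further subsequence, $\Lambda^k\to\Lambda$ a.e., and in $L^2(dt)$ a.s. Strong convexity gives $v^k\to\hat v$ and $F^k\to F^*$ a.e. Moreover,
\[
|\sigma^\top v^k|\le\kappa+|\Lambda^k|/\ell,\qquad|F^k|\le2\kappa^2+2|\Lambda^k|^2/\ell .
\]
By Vitali's theorem, a.s.\ $\sigma^\top v^k\to\sigma^\top\hat v$ in $L^2(dt)$, while $\mu^\top v^k\to\mu^\top\hat v$ and $F^k\to F^*$ in $L^1(dt)$.

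\emph{Conclusion.} Along a subsequence, every term of the truncated equation converges uniformly in $t$, a.s. So $L$ is c\`adl\`ag and is a positive solution.

Between $T_l$ and $T_{l+1}$, with $T_0=0$, we have $X^k=(X^k_{T_l})^+E_1^k-(X^k_{T_l})^-E_2^k$, where
\[
E_i^k=\mathcal E\Big(\iota_i\int_{T_l}^{\cdot}\big[(\mu^\top v_i^k+\bar bu_i^k)dt+(v_i^k)^\top\sigma dW\big]\Big).
\]
These exponentials converge uniformly a.s.\ along a subsequence. At a claim, the new wealth is a continuous function of the old wealth and the gains $u_i^k$, and these gains converge a.s.\ at the claim times. Induction over the finitely many claims proves the convergence of $X^k$.
\eof

\end{document}
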